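# Beyond Stability: The Overfitting Horizon of First-order Bilevel Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yuan (2026) used argument stability to bound the generalization gap of three stochastic gradient descent-ascent methods for bilevel minimax optimization. We improve all three bounds under the same assumptions. For the single-timescale method with $m$ validation samples and step sizes at most $c/(Lt)$, we show that argument stability can fail after about $m^{1+1/c}$ iterations. We then prove that, for a fixed number $d$ of upper-level variables, the method generalizes for polynomially longer, whatever the dimension of the lower level. For $c\ge1,\ d\ge5$, and for $c\ge1.6$ and every $d$, we determine the exact exponent: worst-case overfitting begins after $m^{h+o(1)}$ iterations, where
$$h=\Big(1+\frac1c\Big)\Big(1+\frac{1+1/d}{1+\sqrt2\,c}\Big).$$
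At $c=1$ this exceeds $2.82$, whereas the previous bound reaches the exponent $1/7$. For the two-timescale methods we replace bounds exponential in the number of iterations by a polynomial bound, which is attained with a single upper-level variable.

**Keywords:** bilevel minimax optimization, generalization gap, coupling, lower bounds

## 1. Introduction

In bilevel minimax optimization (BMO), a hyperparameter $x$ is tuned on validation data while two players $y,z$ solve a game on training data:
$$
\min_{x\in\mathbb R^{d}}\ \mathbb E_\xi f(x,y^*(x),z^*(x);\xi)
\quad\text{s.t.}\quad
(y^*(x),z^*(x))\ \text{solves}\ \min_{y\in\mathbb R^{d_y}}\max_{z\in\mathbb R^{d_z}}\mathbb E_\zeta\, g(x,y,z;\zeta).
$$
One example is learning sample weights for a generative adversarial network, where $d$ is small and $d_y,d_z$ are very large.

Zhang and Yuan (2026) analyze single-timescale stochastic gradient descent-ascent (SSGDA) and its two-timescale versions with one or two inner loops (TSGDA-1, TSGDA-2). Their SSGDA bound is vacuous after at most one pass over the $m$ validation samples. Their TSGDA bounds are vacuous after $O(\log m)$ outer iterations.

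Validation data enter these methods only through the $d$ coordinates of $x$. Counting parameters does not exploit this, because the warm-started pair $(y,z)$ can remember the entire path of $x$. We determine how long the lower level needs to turn that memory into overfitting.

| Result | Algorithm | Generalization gap | Horizon exponent |
|---|---|---|---|
| Zhang and Yuan, Thm. 3 | SSGDA | $\tilde O(\max\{T,T^{7c}\}/m)$ | $\ge\min\{1,1/(7c)\}$ |
| Ding et al. (2022) | SGD, lower level without $z$ | $O(T^{c/(1+c)}/m)$ | $\ge1+1/c$ |
| Theorem 2 | SSGDA | $\tilde O(\sqrt d\,(T^{1/h_0}/m)^{1/4})$ | $\ge h_0=\min\{h,2+1/c\}$ |
| Theorem 3 | SSGDA | $\Omega(\min\{1,T^{1/h-\varepsilon}/m\})$ | $\le h$ |
| Zhang and Yuan, Thms. 5, 6 | TSGDA-1, 2 | $(eK)^{O(T)}/m$ | $\ge0$ |
| Theorem 5 | TSGDA-1, 2 | $\Theta(T\log(eK)\min\{1,T/m\})$ | $=1/2$ |

*Table 1. $T$ is the number of outer iterations and $K$ is the length of the longest inner loop. The horizon exponent is the supremum of the $\vartheta$ for which the worst-case gap at $T=m^\vartheta$ tends to zero, with $c,d,K$ fixed.*

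### 1.1 Related Work

*Stability of gradient methods.* Hardt et al. (2016) bounded the uniform stability of SGD, and Lei and Ying (2020) introduced the on-average argument version. Minimax problems are treated by Farnia and Ozdaglar (2021), Lei et al. (2021) and Zeng et al. (2026).

*Generalization of bilevel methods.* Bao et al. (2021) treat a lower level that is reinitialized at every outer step. Ding et al. (2022) and Zhang et al. (2024) give stability bounds with warm starts, and Zhang and Yuan (2026), the closest work, extend this approach to BMO. For nonconvex single-timescale methods with steps $c/(Lt)$, the longest horizon we know of is the $m^{1+1/c}$ implied by the bound stated by Ding et al. Vicol et al. (2022) observed that warm-started inner variables can retain much information about the outer objective even when $d$ is small. Our results quantify this effect in the worst case.

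*Other ideas we use.* Blanc (2023), building on Feldman and Steinke (2018), showed by leaving out groups of samples that subsampled queries with few possible answers generalize. This motivates our Lemma 2, but does not cover unquantized gradients. Combining a coupling with a change of measure is a standard technique in ergodic theory (Hairer et al., 2011). Resetting a few coordinates to synchronize two trajectories follows the idea of determining modes (Foias and Prodi, 1967). Hard instances with a direction for each possible sample set go back to Feldman (2016).

These works leave the following question open.

> ***For how many iterations can a BMO solver reuse its validation set without overfitting?***

### 1.2 Contributions

- We prove a bound for SSGDA that is independent of $d_y,d_z$ and remains informative when the algorithm is unstable. For every $c>0$ and fixed $d$, it covers polynomially more iterations than any worst-case bound on argument stability can (Theorems 2 and 4).
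- We prove a lower bound on the generalization gap itself. It identifies the horizon exponent under an explicit condition on $(c,d)$ (Theorem 3 and Corollary 1). Outside that condition our two exponents do not match.
- We determine the worst-case gap of TSGDA-1 and TSGDA-2 up to constants (Theorem 5).

## 2. Problem Formulation

Write $w=(x,y,z)$ and $u=(y,z)$. The validation set $\mathcal D=(\xi_1,\dots,\xi_m)$ is drawn i.i.d. from a distribution $\mathbb D_1$. Define
$$
\mathcal R(w)=\mathbb E_{\xi\sim\mathbb D_1}f(w;\xi),\qquad
\mathcal R_{\mathcal D}(w)=\frac1m\sum_{i=1}^m f(w;\xi_i).
$$
An algorithm starts at $w_1$ and returns $w_{T+1}$. Its generalization gap is
$$\mathrm{Gen}=\mathbb E\big[\mathcal R(w_{T+1})-\mathcal R_{\mathcal D}(w_{T+1})\big].$$

### 2.1 Learning Algorithms

The validation indices $i_t$ are i.i.d. uniform on $[m]$ and independent of $\mathcal D$. The initial point and the training samples used are independent of $\mathcal D$ and of these indices. SSGDA performs
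$$
\begin{aligned}
y_{t+1}&=y_t-\gamma_1^t\nabla_y g(x_t,y_t,z_t;\zeta_t),\\
z_{t+1}&=z_t+\gamma_2^t\nabla_z g(x_t,y_{t+1},z_t;\zeta_t),\\
x_{t+1}&=x_t-\eta^t\nabla_x f(x_t,y_{t+1},z_{t+1};\xi_{i_t}),
\end{aligned}
$$
where $\nabla_x$ is the partial gradient. This is our reading of the first-order recursions in Section 3 of Zhang and Yuan (2026), whose pseudocode is absent from the version available to us. We also treat the *simultaneous* variant, which uses $y_t$ in the second line. Set $\lambda=\sqrt2$ for the alternating method above and $\lambda=1$ for the simultaneous one.

Before each $x$-step, TSGDA-1 performs $K$ pairs of $y$- and $z$-steps. TSGDA-2 performs $K$ steps in $y$ and then $Q$ steps in $z$. Both carry $(y,z)$ over to the next outer iteration. For TSGDA-1 we put $Q=K$.

### 2.2 Preliminaries

**Assumption 1.** For every sample, $f$ and $g$ are $l$-Lipschitz in $w$.

**Assumption 2.** For every sample, $\nabla f$ and $\nabla g$ are $L$-Lipschitz in $w$.

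Step sizes are *$c$-admissible* if they are deterministic, nonnegative and non-increasing, and obey the following bounds.

- For SSGDA, $\eta^t,\gamma_1^t,\gamma_2^t\le c/(Lt)$.
- For TSGDA, $\eta^t\le c/(Lt)$, and the $k$-th step of each inner loop has size at most $c/(Lk)$.

These are the hypotheses of Theorems 3, 5 and 6 of Zhang and Yuan (2026). An *instance* consists of dimensions $d_y,d_z$, distributions, losses, an initial point and step sizes satisfying them.

**Definition 1** (On-average argument stability; Lei and Ying, 2020). Let $w^{(i)}_{T+1}$ be the output when $\xi_i$ is replaced by an independent copy and all other randomness is kept. Put $\beta=\frac1m\sum_i\mathbb E\|w_{T+1}-w_{T+1}^{(i)}\|$.

Under Assumption 1, $|\mathrm{Gen}|\le l\beta$ (Zhang and Yuan, 2026, Theorem 1(I)).

## 3. Theoretical Assessments

Proofs are in Appendices A to D.

### 3.1 Connection between Surrogates and Generalization

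Stability compares the output with one run that never sees a given sample. We compare it with a short list of runs, and require the list to be independent of the sample only after a change of measure.

**Theorem 1.** *Let Assumption 1 hold, let $w_1$ be deterministic, and let the output $w$ lie in the ball $B(w_1,R)$. Partition $[m]$ into groups of size at least $s$. Suppose that for each group $J$ there are a random list of $M$ points of this ball, a random member $w^J$ of the list, and a probability density $\Lambda^J$. Suppose also that under $\Lambda^J d\mathbb P$ the samples $(\xi_i)_{i\in J}$ are i.i.d. from $\mathbb D_1$ and independent of the list. Then*
$$
|\mathrm{Gen}|\le lR\sqrt{\frac{2\log(2M)}s}+2l\sum_J\frac{|J|}m\Big(\mathbb E\|w-w^J\|+R\,\mathbb E(1-\Lambda^J)_+\Big).
$$

The choice of $w^J$ within the list may depend on all the data.

### 3.2 Generalization Analysis for SSGDA

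Define
$$
h=h(c,d)=\Big(1+\frac1c\Big)\Big(1+\frac{1+1/d}{1+\lambda c}\Big),\qquad h_0=\min\Big\{h,\ 2+\frac1c\Big\}.
$$
Note that $h_0>1+1/c$ for all $c$ and $d$.

**Theorem 2** (Upper bound). *For every $c>0$ there is a constant $C$, depending only on $c$, such that SSGDA satisfies both of the following on every instance:*
$$
\text{(I)}\quad |\mathrm{Gen}|\le C\,\frac{l^2}L\,\sqrt d\,\log^{5/2}(emT)\Big(\frac{T^{1/h_0}}m\Big)^{1/4},
$$
$$
\text{(II)}\quad |\mathrm{Gen}|\le l\beta\le C\,\frac{l^2}L\,\frac{T^{\sqrt2c/(1+\sqrt2c)}\log(eT)}m.
$$

**Remark 1.** Part (I) is the main result. Part (II) adapts the argument of Hardt et al. (2016). It is sublinear in $T$, so the minimum of the two bounds improves the order $\max\{T,T^{7c}\}/m$ for every $c$ and $d$.

**Theorem 3** (Lower bound). *For all $c,\varepsilon>0$ and $d\ge1$ there are $\kappa_0,T_0>0$ such that, for all $T\ge T_0$ and $m\ge1$, SSGDA satisfies on some instance*
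$$\mathrm{Gen}\ge\kappa_0\frac{l^2}L\min\Big\{1,\frac{T^{1/h-\varepsilon}}m\Big\}.$$

**Corollary 1** (The overfitting horizon). *Fix $c,d,l,L$, let $T=\lfloor m^\vartheta\rfloor$, and let $m\to\infty$. The supremum of $|\mathrm{Gen}|$ over instances tends to zero if $\vartheta<h_0$, and stays bounded away from zero if $\vartheta>h$. The two exponents coincide exactly when*
$$(1+1/c)(1+1/d)\le1+\lambda c.\tag{1}$$

**Remark 2.** For alternating SSGDA, (1) holds if $c\ge1$ and $d\ge5$, and for all $d$ if $c\ge1.6$. At $c=1$ and $d\ge5$ the exponent is $2\sqrt2+2(\sqrt2-1)/d$. For simultaneous SSGDA, (1) reads $c\ge1+1/d$, and the exponent is then $1+(2+1/d)/c$. In this range, alternating the two players strictly shortens the worst-case horizon.

The next result shows that Theorem 2(I) cannot be obtained by bounding $\beta$.

**Theorem 4** (Failure of stability). *Let $c,\varepsilon>0$ and $d\ge1$. For all sufficiently large $m$ and all $T\ge m^{1+1/c+\varepsilon}$, SSGDA has $\beta\ge l/(5L)$ on some instance.*

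### 3.3 Generalization Analysis for TSGDA-1 and TSGDA-2

**Theorem 5.** *Let $c\in(0,1)$ and $\bar K=\max\{K,Q\}$. On every instance, TSGDA-1 and TSGDA-2 satisfy*
$$|\mathrm{Gen}|\le l\beta\le 6c\,\frac{l^2}L\,T\log(e\bar K)\min\Big\{1,\frac Tm\Big\}.$$
*Conversely, for $T\ge T_0(c)$ and all $m,K,Q$, each method has an instance with $d=1$ on which $\mathrm{Gen}$ is at least $\kappa_0(c)>0$ times the right side.*

**Remark 3.** The upper bound is elementary. The lower bound shows that a small $d$ gives no protection when the inner step sizes restart at every outer iteration, in contrast with SSGDA.

## 4. Conclusion

With few upper-level variables, SSGDA generalizes long after stability has failed, and under (1) we have found the exponent at which this ends. When (1) fails, the exponent lies in $[2+1/c,\,h]$ and its value remains open. We do not claim that the power $1/4$ in Theorem 2(I) is optimal. Our lower bounds use exponentially large inner dimensions, and it is also open whether polynomial dimensions suffice.

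## Appendix A. Proof of Theorem 1

Subtracting $f(w_1;\xi)$ from $f$ leaves $\mathrm{Gen}$ unchanged, so assume $|f|\le lR$ on the ball. Put
$$G_J(w)=\mathcal R(w)-|J|^{-1}\sum_{i\in J}f(w;\xi_i),$$
so that $\mathrm{Gen}=\sum_J\frac{|J|}m\mathbb EG_J(w)$. Let $Z\le2lR$ be the maximum of $|G_J|$ over the list. Since $G_J$ is $2l$-Lipschitz,
$$|\mathbb EG_J(w)|\le2l\,\mathbb E\|w-w^J\|+\mathbb E[\Lambda^JZ]+2lR\,\mathbb E(1-\Lambda^J)_+.$$
Under $\Lambda^Jd\mathbb P$ and given the list, each of the $M$ values of $G_J$ is centered and sub-Gaussian with variance proxy $l^2R^2/s$. Hence $\mathbb E[\Lambda^JZ]\le lR\sqrt{2\log(2M)/s}$. ∎

*Conventions for the remaining proofs.* Replace $f(w)$ by $(L/l^2)f(lw/L)$, do the same for $g$, and multiply the step sizes by $L$. This reduces to $l=L=1$, with $\mathrm{Gen}$ measured in units of $l^2/L$ and $\beta$ in units of $l/L$. In upper bounds we condition on $w_1$ and all training randomness.

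## Appendix B. Proof of Theorem 2

Here $C$ and $\lesssim$ involve constants depending only on $c$. Put $a_t=c/t$, $\ell=\log(emT)$ and $R_0=2c\log(eT)$. Each of $x,y,z$ moves by at most $a_t$ in step $t$, so all iterates lie in $B(w_1,R_0)$. The *duration* of a set of steps is the sum of their $a_t$.

### B.1 Two lemmas

**Lemma 1.** *Let $a=a_t\le1$. Apply step $t$, with the same samples, to two points at distance $\Delta$.*

*(a) The increments of $u$ differ by at most $\lambda a(1+a)\Delta$, and by at most $a\Delta+2a^2$. They do not depend on the validation sample.*

*(b) The new points are at distance at most $e^{3a}\Delta$, and at most $(1+\sqrt2a)\Delta+6a^2$.*

*Proof.* Each substep is $(1+a)$-Lipschitz, which gives $e^{3a}\Delta$. With alternation, the increments of $y$ and $z$ differ by at most $a\Delta$ and $a(1+a)\Delta$. Without it, the increment of $u$ is a diagonal matrix of norm at most $a$ times $\nabla_ug(w)$, so it is $a$-Lipschitz. This proves the first bound in (a).

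Evaluating all gradients at the starting point changes each $z$-increment by at most $a^2$ and each $x$-increment by at most $2a^2$. After this change the increment of $u$ is $a$-Lipschitz and that of $w$ is $\sqrt2a$-Lipschitz. The other two bounds follow. ∎

**Lemma 2.** *Partition $[m]$ into groups $J$ of size at most $2s$. Let $I$ be uniform on $[m]^n$. Let $q$ be a function on $[m]$ with at most $k$ values, and $\phi$ a function on $[m]^n$ with at most $k'$ values. Put*
$$\mathsf M=(q(I_1),\dots,q(I_n),\phi(I)),\qquad \pi_J=\mathbb P(I\text{ meets }J\mid\mathsf M).$$
*Then $\sum_J\operatorname{Var}\pi_J\le 2snk/m+\log k'$.*

*Proof.* Let $\mathsf L=(q(I_j))_{j\le n}$ and $\pi_J^0=\mathbb P(I\text{ meets }J\mid\mathsf L)$. Then
$$\operatorname{Var}\pi_J=\operatorname{Var}\pi_J^0+\mathbb E(\pi_J-\pi_J^0)^2.$$

For the first term, let $F_j$ be the fiber of $q$ containing $I_j$. Then $\pi_J^0=1-\prod_j(1-|F_j\cap J|/|F_j|)$. This is 1-Lipschitz in each of the independent ratios. The Efron–Stein inequality gives, with $F$ ranging over fibers,
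$$\sum_J\operatorname{Var}\pi_J^0\le n\sum_F\sum_J\frac{|F\cap J|^2}{m|F|}\le\frac{2snk}m.$$

For the second term, condition on $\mathsf L$. The $I_j$ remain independent. When balls are thrown independently into bins, with possibly different distributions, the bin counts are negatively associated (Dubhashi and Ranjan, 1998). In particular, for nonnegative functions of the individual counts that are all nondecreasing or all nonincreasing, the expected product is at most the product of expectations.

Let $V$ be the centered vector of indicators $(\mathbf 1\{I\text{ meets }J\})_J$. Negative association and Hoeffding's lemma give $\mathbb Ee^{\langle v,V\rangle}\le e^{\|v\|^2/8}$ when the entries of $v$ have one sign. Splitting $v$ by sign and using Cauchy–Schwarz gives $\mathbb Ee^{\langle v,V\rangle}\le e^{\|v\|^2/4}$ for all $v$. For an event $A$, Jensen's inequality then yields
$$\langle v,\mathbb E[V\mid A]\rangle\le\|v\|^2/4+\log(1/\mathbb P(A)).$$
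Taking $v=2\mathbb E[V\mid A]$ shows that $\|\mathbb E[V\mid A]\|^2\le\log(1/\mathbb P(A))$. Averaging over the fibers $A$ of $\phi$ bounds $\sum_J\mathbb E(\pi_J-\pi_J^0)^2$ by an entropy, which is at most $\log k'$. ∎

We also use the following fact. For real $k\ge1$, the unit ball of $\mathbb R^d$ has a Borel partition into at most $k$ cells of diameter at most $\delta=6k^{-1/d}$. One cell suffices if $\delta\ge2$. Otherwise use a $\delta/2$-net of size at most $(1+4/\delta)^d\le k$.

### B.2 Proof of part (I)

Put $\alpha=1/\log(eT)$ and $N=\lceil C_0T^{1/h_0}\rceil$. Since $h_0\le2+1/c$, we can choose $C_0=C_0(c)\ge1$ so that $\tau:=c/N\le\alpha$. Let $r=N/m$. We must show that $|\mathrm{Gen}|\lesssim\sqrt d\,\ell^{5/2}r^{1/4}$.

As $|\mathrm{Gen}|\le2R_0$, we may assume $r\le1/64$. Put $s=\lceil r^{-1/2}\rceil$ and partition $[m]$ into groups with sizes in $[s,2s)$. Then
$$2sN/m\le4\sqrt r\le1/2.\tag{2}$$

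**Step 1: blocks and messages.** Cut the steps $1,\dots,T$ into consecutive blocks. A block starting at $t\in(N,N^2]$ is a *middle* block. It has length $n=\lfloor t/N\rfloor\le N$, truncated at $T$. All other blocks have length one.

Blocks starting after step $N$ have duration at most $\tau$. There are $O(N\ell)$ middle blocks, since each untruncated one multiplies $t$ by at least $1+1/(2N)$.

Consider a middle block that the true run enters at time $t$ in state $w$. Let $\Phi(w;I)$ be the state after running the block with index word $I$. Define the message $\mathsf M(I)$ as in Lemma 2, with the following choices.

- $q(i)$ is the cell of $\nabla_xf(w;\xi_i)$ in a partition of the unit ball with $k=N^2/t$. Its diameter is at most $\delta_t=6(t/N^2)^{1/d}$.
- $\phi(I)$ is the cell of the $x$-component of $\Phi(w;I)-w$ in a partition of $B(0,\tau)$ with $k'=(6N^2)^d$. Its diameter is at most $\tau/N^2$.

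In all other blocks the message is constant. The messages do not depend on a choice of group.

Suppose two words $I,I'$ have the same message in a block starting at $t>N$. We claim that
$$\|\Phi(w;I)-\Phi(w;I')\|\lesssim\frac{p(t)}t,\qquad p(t):=\min\{1,(t/N^2)^{1+1/d}\}.\tag{3}$$

For $t>N^2$ the left side is at most $2a_t$. In a middle block, all gradients are evaluated within $2\tau$ of $w$. The two $x$-gradients in each step therefore differ by at most $\delta_t+4\tau$, and the two $x$-paths stay within $X=\tau(\delta_t+4\tau)$ of each other.

By Lemma 1(a), the distance $D_j$ between the $u$-paths obeys $D_{j+1}\le D_j+3a_j(D_j+X)$. It thus ends at most $(e^{3\tau}-1)X\lesssim\tau X$. The $x$-endpoints differ by at most $\tau/N^2$. Since $\delta_t\ge1/N$, the total is $O(\delta_t/N^2)=O(p(t)/t)$, which proves (3).

**Step 2: removing a group.** Fix $J$. In each block, replace the true word $I$ by a word $I'$ as follows. If $I$ meets $J$ and some word with the same message avoids $J$, draw $I'$ uniformly among such words. Otherwise let $I'=I$. In all cases $\mathsf M(I')=\mathsf M(I)$.

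Condition on the past, meaning $\mathcal D$ and both words of all earlier blocks. Let $\pi_J$ be as in Lemma 2, and let $\bar\pi_J=1-(1-|J|/m)^n$ be its mean. By (2), $\bar\pi_J\le1/2$. For block $b$ define $X_b$ by
$$1+X_b=\frac{1-\pi_J}{1-\bar\pi_J},\qquad\text{and put}\qquad \Lambda^J=\prod_b(1+X_b).$$
The $X_b\ge-1$ are bounded martingale differences. So $\Lambda^J$ is a density that preserves the law of $\mathcal D$.

Let $\omega$ be a word avoiding $J$. Suppose $n_1$ words share its message and $n_0$ of these avoid $J$. Given this message, $I'$ is uniform on those $n_0$ words. Hence
$$
\mathbb E\big[(1+X_b)\mathbf 1\{I'=\omega\}\mid\text{past}\big]
=\frac{n_1}{m^n}\cdot\frac{n_0/n_1}{(1-|J|/m)^n}\cdot\frac1{n_0}=(m-|J|)^{-n}.
$$
Thus, under $\Lambda^Jd\mathbb P$, the new indices are i.i.d. uniform on $[m]\setminus J$ and independent of $\mathcal D$.

Let $\tilde\Lambda$ be the partial product stopped when it first exceeds $2$. Then $(1-\Lambda^J)_+\le|\tilde\Lambda-1|$, and orthogonality of martingale increments gives $\mathbb E(\tilde\Lambda-1)^2\le4\sum_b\mathbb EX_b^2$.

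Outside middle blocks $X_b=0$. In a middle block $nk\le N$, so Lemma 2 and (2) give $\sum_J\mathbb EX_b^2\le4(1+d\log(6N^2))\lesssim d\ell$. By Jensen's inequality,
$$\sum_J\frac{|J|}m\mathbb E(1-\Lambda^J)_+\lesssim\Big(\frac sm\cdot N\ell\cdot d\ell\Big)^{1/2}\lesssim\sqrt d\,\ell\,r^{1/4}.\tag{4}$$

**Step 3: the surrogate and the list.** Merge the blocks after step $N$ greedily into *epochs*, closing an epoch once its duration reaches $\alpha$. There are $O(\ell^2)$ epochs. Their durations $\theta$ satisfy $\theta\le2\alpha$ and $\sum\theta^2\le2\alpha c\log(eT)=2c$.

Fix a $\nu$-net of $B(x_1,R_0)$ of size at most $(1+2R_0/\nu)^d$, where $\nu=m^{-1/2}T^{-2c}$. The surrogate runs SSGDA from $w_1$ with the new indices. At the start of each epoch, its $x$-component is reset to the net point nearest to the true $x$. Let $w^J$ be its output.

The list consists of the outputs obtained with the new indices and every possible sequence of reset points. It contains $w^J$, lies in $B(w_1,3R_0)$, and has size $M$ with
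$$\log M\lesssim d\ell^3.\tag{5}$$
The list depends only on the new indices and the samples they select. By Step 2 it satisfies the hypothesis of Theorem 1.

**Step 4: propagation of errors.** The true indices meet $J$ during the first $N$ steps with probability at most $4\sqrt r$. This event contributes $O(\ell\sqrt r)$ to $\mathbb E\|w_{T+1}-w^J\|$. Off this event, the two runs agree until the first reset.

Call the left side of (3) the *defect* of the block. Consider an epoch with duration $\theta$ and total defect $F$. Let $D$ and $D^+$ be the distances between the $u$-components of the two runs at its start and end.

In each block, introduce an auxiliary run that starts at the true state and uses $I'$. It uses the same samples as the surrogate, and its endpoint differs from the true one by the defect. By Lemma 1(b) and induction over blocks, the auxiliary runs stay within $e^{3\theta}(D+\nu+F)$ of the surrogate. So does the true run at block ends. Summing each bound of Lemma 1(a) over the epoch gives
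$$D^+\le e^{\lambda\theta+C\theta^2}(D+\nu+F),\tag{6}$$
$$D^+\le e^{\theta+C\theta^2}(D+\nu+F)+2\sum_{t\in\text{epoch}}a_t^2.\tag{7}$$

Put $\bar t=T^{c/(1+c)}$ and $t_*=r^{-1/(4+4c)}\bar t$. Use (6) for epochs starting before $t_*$ and (7) for the others. In the last epoch use the bound $e^{3\theta}(D+\nu+F)$ on the full distance. Since $\sum\theta^2\le2c$, an error introduced at time $t$ is multiplied by at most
$$C(T/t)^c\max\{1,(t_*/t)^{(\lambda-1)c}\}\le Cr^{-1/4}A_t,$$
where
$$A_t=\max\{(T/t)^c,\ \bar t\,(\bar t/t)^{\lambda c}\}\le T^{2c}.$$

The additive terms in (7) contribute $O\big(\sum_{t\ge t_*}t^{-2}(T/t)^c\big)=O(r^{1/4})$. Since $r\ge1/m$, the rounding errors contribute $O(\ell^2\nu r^{-1/4}T^{2c})=O(\ell^2r^{1/4})$.

For the defects we claim that
$$p(t)A_t\le N\qquad\text{for all }t\ge N.\tag{8}$$
The left side is a maximum of two power functions on $[N,N^2]$ and decreases afterwards. It suffices to check the two endpoints.

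- At $t=N$, (8) is equivalent to the two conditions $T\le N^{1+(2+1/d)/c}$ and $T\le N^h$. Both hold, since $h_0\le h\le1+(2+1/d)/c$.
- At $t=N^2$, the inequality $T\le N^{2+1/c}$ gives $\bar t\le N^2$. Hence $A_t=(T/N^2)^c\le N$.

A block of length $n$ has a nonzero defect with probability at most $2sn/m$. By (3) and (8), the expected contribution of all defects is at most
$$Cr^{-1/4}\sum_{\text{blocks}}\frac{sn}m\cdot\frac Nt\lesssim r^{-1/4}\,\frac{sN}m\,\ell\lesssim\ell r^{1/4}.$$

Altogether $\mathbb E\|w_{T+1}-w^J\|\lesssim\ell^2r^{1/4}$. Inserting this, (4) and (5) into Theorem 1 gives
$$|\mathrm{Gen}|\lesssim\ell\sqrt{d\ell^3/s}+\ell^2r^{1/4}+\sqrt d\,\ell^2r^{1/4}\lesssim\sqrt d\,\ell^{5/2}r^{1/4}.\qquad∎$$

### B.3 Proof of part (II)

Put $\bar c=\sqrt2c$ and $t_0=\lceil\max\{c,T^{\bar c/(1+\bar c)}\}\rceil$. The event that $i$ is drawn in the first $t_0$ steps contributes at most $2R_0t_0/m$ to $\mathbb E\|w_{T+1}-w^{(i)}_{T+1}\|$.

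Let $\Delta_t$ be the expected distance restricted to the complementary event, so $\Delta_{t_0+1}=0$. The two runs differ before step $t$ with probability at most $t/m$. For $t>t_0$, Lemma 1(b) therefore gives
$$\Delta_{t+1}\le(1+\bar c/t)\Delta_t+6a_t^2t/m+2a_t/m.$$
Hence $\Delta_{T+1}\lesssim m^{-1}\sum_{t>t_0}t^{-1}(T/t)^{\bar c}\lesssim(T/t_0)^{\bar c}/m\le t_0/m$. ∎

## Appendix C. Proofs of Theorems 3 and 4

The lower level will record the first $n$ positions of $x$, activate one coordinate indexed by that record, and amplify it. Notation is local to Appendices C and D. Fix $\varepsilon\in(0,1/2]$ and put $c'=(1-\varepsilon)c$. Constants may now depend on $c,d,\varepsilon$.

### C.1 The construction

Fix smooth functions with the following properties.

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$.
- $\chi_+:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
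- $\psi\ge0$ has compactly supported derivative, with $0\le\psi'\le1$ and $\psi'=1$ on $[0,1]$.
- $S:\mathbb R^{2d}\to\mathbb R^{2d}$ has compact support, and $S(p)=p$ for $\|p\|\le\sqrt d$.

Let $H(v)=\|v\|^2/2$ for $\|v\|\le1/2$ and $H(v)=\|v\|/2-1/8$ otherwise. This function is $\frac12$-Lipschitz and 1-smooth.

The parameters are an integer $n\ge2$, scales $0<\mu\le a\le1$, and gate centers $s_1<\dots<s_n$ spaced at least $a/8$ apart. Let $q=\lceil(2n)^{1/d}\rceil$, and let $\mathbb D_1$ be uniform on $\Xi=\{0,\dots,q-1\}^d$.

Let $E(x)\in\mathbb R^{2d}$ list the cosines and sines of the coordinates of $4\pi\sqrt d\,x/a$. To a word $(\xi_{i_1},\dots,\xi_{i_{n-1}})\in\Xi^{n-1}$ associate the points
$$x_t=\frac a{2q\sqrt d}\sum_{j<t}\xi_{i_j}\qquad(t\le n)\tag{9}$$
and the *record* $\mu(E(x_1),\dots,E(x_n))$. A record determines the partial sums modulo $q$, hence the word. Let $Y$ be the set of records and put $\rho=\mu/q$. Distinct records are at distance at least $2\mu\sin(\pi/q)\ge4\rho$.

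Take $y=(\sigma,p,v)$ and $z=(\sigma',v')$. Here $\sigma,\sigma'\in\mathbb R$ are clocks, $p=(p_1,\dots,p_n)\in(\mathbb R^{2d})^n$, and $v,v'\in\mathbb R^Y$. All variables start at zero. Let $P_\xi$ project onto the coordinates in $Y$ whose word contains $\xi$. Define
$$f(w;\xi)=-\frac{\langle\xi,x\rangle}{2q\sqrt d}-H(P_\xi v),\qquad g=\frac{\sigma'-\sigma}8+g_1+g_2+(1-\varepsilon)g_3,$$
where $0<\kappa_1\le\kappa\le1$ and
$$
\begin{aligned}
g_1&=-\kappa_1a^2\sum_{t=1}^n\chi\Big(\frac{16(\sigma'-s_t)}a\Big)\big\langle S(p_t/a),E(x)\big\rangle,\\
g_2&=-\kappa\rho^2\,\chi_+\Big(\frac{16(\sigma'-s_n)}a\Big)\sum_{\omega\in Y}\chi\Big(\frac{\|p-\omega\|}\rho\Big)\psi(v_\omega/\rho),\\
g_3&=-H(v).
\end{aligned}
$$

The loss $f$ is 1-Lipschitz and 1-smooth. At any point at most one summand of $g_1$ and one of $g_2$ is active. By scaling, and since $\rho\le a\le1$, both functions have gradient and Hessian of norm $O(\kappa)$, uniformly in $n$.

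Fix $\kappa$ so that these norms sum to at most $\varepsilon^2/2$. Then $g$ is 1-Lipschitz and 1-smooth. This remains true for any replacement of $g_3$ that is $\frac23$-Lipschitz and $(1+\varepsilon)$-smooth.

**Lemma 3.** *Suppose $\eta^t=a$ for $t<n$, so that (9) holds. Suppose the final $v$ equals $b\mathbf e_\omega$, where $\omega$ is the record of the run and $b\ge1/2$ is deterministic. Then $\mathrm{Gen}\ge\frac b{16}\min\{1,(n-1)/m\}$.*

*Proof.* The linear part of $f$ contributes a nonnegative amount, because $\mathbb E[x_{T+1}\mid\mathcal D]$ is a nonnegative multiple of the sample mean.

Let $\mathcal I=\{i_1,\dots,i_{n-1}\}$ and $W=\{\xi_i:i\in\mathcal I\}$. Then $H(P_\xi v)=H(v)\mathbf 1\{\xi\in W\}$ and $H(v)\ge b/4$. The samples outside $\mathcal I$ are independent of $W$, so this part contributes
$$H(v)\,\mathbb E\Big[\frac{|\mathcal I|}m\Big(1-\frac{|W|}{|\Xi|}\Big)\Big].$$
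Finally, $|W|\le|\Xi|/2$ and $\mathbb E|\mathcal I|\ge(1-e^{-1})\min\{n-1,m\}$. ∎

### C.2 Proof of Theorem 3

Let all three step sizes equal $\gamma_t=c/\max\{t,n\}$, which is admissible. For large $n$ take
$$a=c/n,\qquad \kappa_1=\kappa,\qquad \mu=\kappa a^2,\qquad s_t=\tfrac18\sum_{j<t}\gamma_j\quad(t\ge1).$$
Then $\rho\asymp n^{-2-1/d}$.

**Recording.** All gates have zero derivative at every $s_t$. Hence both clocks equal $s_t$ at the start of step $t$. In step $t\le n$, only gate $t$ is open, and it writes $p_t=\mu E(x_t)$.

From step $n+1$ on, $p$ equals the record $\omega$ and stays there, since $\nabla_pg_2=0$ at $\omega$. At time $t$ we then have $v=b_t\mathbf e_\omega$, where $b_{n+1}=0$ and
$$b_{t+1}=b_t+\gamma_t\big[(1-\varepsilon)\min\{b_t,\tfrac12\}+\kappa\rho\,\psi'(b_t/\rho)\big].\tag{10}$$
Since $\sum_{n<t\le2n}\gamma_t\in[c/2,c]$, we get $b_{2n+1}\asymp\rho$.

**Simultaneous updates.** By (10), $b_t$ grows by a factor of at least $1+c'/t$ per step until it reaches $1/2$. So $b_{T+1}\ge1/2$ once $T\ge Cn\rho^{-1/c'}\asymp n^{h(c',d)}$.

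**Alternating updates.** In step $t$, the $y$-gradient is evaluated at clock position $(\sigma,\sigma')=(s_t,s_t)$ and the $z$-gradient at $(s_{t+1},s_t)$. We give $g_3$ different Hessians at these two positions. Let $V_0=-\|v\|^2/2$ and
$$V_y=-\frac{\|v\|^2+2\langle v,v'\rangle-\|v'\|^2}{2\sqrt2},\qquad V_z=\frac{-\|v\|^2+2\langle v,v'\rangle+\|v'\|^2}{2\sqrt2}.$$
All three have Hessian norm one.

Suppose for now that, for $t>2n$, the $y$-step sees $V_y$ and the $z$-step sees $V_z$ in place of $g_3$. Then $v=b_t\mathbf e_\omega$ and $v'=b'_t\mathbf e_\omega$, with $b'_{2n+1}=0$ and
$$
\begin{aligned}
b_{t+1}&=b_t+\frac{c'}{\sqrt2\,t}(b_t+b_t')+\gamma_t\kappa\rho\,\psi'(b_t/\rho),\\
b'_{t+1}&=b'_t+\frac{c'}{\sqrt2\,t}(b_{t+1}+b_t').
\end{aligned}\tag{11}
$$
The sum $\Sigma_t=b_t+b'_t$ satisfies $(1+\sqrt2c'/t)\Sigma_t\le\Sigma_{t+1}\lesssim\Sigma_t$. Each increment of $b'$ is at most twice that of $b$, so $b_t\ge\Sigma_t/3$.

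We now realize (11) for as long as $\Sigma_t$ is small compared with $\gamma_t$. For small $\varepsilon'>0$, the cutoff $\Psi(o)=\chi_+(-\varepsilon'\log\|o\|)$ equals $1$ on the ball of radius $\kappa'=e^{-1/\varepsilon'}$ and vanishes outside the unit ball. It satisfies
$$\|\nabla\Psi(o)\|\le\frac{\varepsilon}{5\|o\|},\qquad\|\nabla^2\Psi(o)\|\le\frac\varepsilon{5\|o\|^2}.$$

Let $t_*$ be the largest $t\ge2n$ for which the deterministic sequence (11) has $\Sigma_{t+1}\le\kappa'\gamma_t/32$. It exists for large $n$, since $\rho=o(1/n)$, $\Sigma_t$ increases and $\gamma_t\to0$. By maximality, $\Sigma_{t_*+1}\asymp1/t_*$.

In the space of $(\sigma,\sigma',v,v')$, place balls of radius $R_*=\gamma_{t_*}/32$ at $(s_t,s_t,0,0)$ and $(s_{t+1},s_t,0,0)$, for $2n<t\le t_*$. Each center is at distance at least $4R_*$ from every other clock position of the run, so the balls are disjoint. In each ball, with $o$ the displacement from its center, replace $g_3=V_0$ by
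$$V_0+\Psi(o/R_*)(V-V_0).$$
Here $V=V_y$ for the first kind of center and $V=V_z$ for the second.

We have $|V-V_0|\le\|o\|^2$ and $\|\nabla(V-V_0)\|\le2\|o\|$. The new Hessian therefore has norm at most $1+4\varepsilon/5+\varepsilon/5=1+\varepsilon$, and the gradient in the balls has norm at most $2R_*$. So $g$ still satisfies both assumptions.

By the choice of $t_*$ and induction, steps $2n+1,\dots,t_*$ evaluate their lower-level gradients where $\Psi=1$. Thus the clocks are undisturbed and (11) holds. No other step evaluates a gradient of $g$ in the balls. It follows that $\rho\,(t_*/n)^{\sqrt2c'}\lesssim\Sigma_{t_*+1}\lesssim1/t_*$, that is,
$$t_*\lesssim n^{1+\frac{1+1/d}{1+\sqrt2c'}}.$$
After step $t_*$, recursion (10) resumes from $b_{t_*+1}\gtrsim1/t_*$. Hence $b_{T+1}\ge1/2$ once $T\ge Ct_*^{1+1/c'}$, for which $T\ge C'n^{h(c',d)}$ suffices.

**Conclusion.** For either variant and large $T$, we can therefore take $n\asymp T^{1/h(c',d)}$. Lemma 3 gives $\mathrm{Gen}\gtrsim\min\{1,T^{1/h(c',d)}/m\}$. Since $h(c',d)\to h(c,d)$ as $\varepsilon\to0$, the theorem follows. ∎

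Corollary 1 is immediate from Theorems 2(I) and 3. Condition (1) is a rearrangement of $h\le2+1/c$.

### C.3 Proof of Theorem 4

Unused coordinates can be added to $x$, so take $d=1$. Let $\xi$ be uniform on $\{0,1\}$ and $f=-\xi x$. Use the step sizes and clocks of C.2 with $n=m$, except that $\eta^t=0$ for $t>m$. Omit $g_1$ and keep $g_3=-H(v)$. In $g_2$, replace $p$ by $x$ and take $Y=\{0,a,\dots,ma\}$ and $\rho=a/4$.

From step $m+1$ on, $x$ is frozen at $\omega=a\sum_{t\le m}\xi_{i_t}$, and (10) holds. The final $v$ is therefore $b\mathbf e_\omega$ with $b\ge1/2$ once $T\ge Cm^{1+1/c'}$.

Replacing $\xi_i$ changes $\omega$ with probability at least $(1-e^{-1})/2$. When it does, the output moves by at least $1/\sqrt2$. Hence $\beta\ge1/5$. Taking $c'$ close enough to $c$ completes the proof. ∎

## Appendix D. Proof of Theorem 5

**Upper bound.** One outer iteration moves $w$ by at most $c+c\log(eK)+c\log(eQ)\le3c\log(e\bar K)$. Any two outputs are therefore within $6cT\log(e\bar K)$. The runs in Definition 1 coincide unless $i$ is drawn, which has probability at most $\min\{1,T/m\}$.

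**Lower bound.** First let $K\ge Q$. Use C.1 with $d=1$, $\varepsilon=1/2$, $n=\lfloor T/2\rfloor$, $\eta^t=a=c/T$, and inner step sizes $c/k$. Choose the gate centers as follows.

- For TSGDA-1, let $s_t$ be the value of $\sigma'$ at the start of inner step $\min\{2,K\}$ of iteration $t$. Every other value of this clock is at least $c/16\ge a/16$ away.
- For TSGDA-2, let $s_t$ be the value of $\sigma'$ during the $y$-loop of iteration $t$. The clock may enter gate $t$ while approaching $s_t$, but then $p_t=0$ and the gate exerts no force on it. It leaves the flat center of the gate in one step of length $c/8$.

In both cases the clock is undisturbed. The $y$-steps taken while gate $t$ is open have a total size $\Gamma\ge c/2$ that does not depend on $t$. Put $\kappa_1=\kappa c/(2\Gamma)\le\kappa$ and $\mu=\kappa ca/2$. These steps stay in the linear region of $S$ and write $p_t=\mu E(x_t)$. The term $g_2$ switches on only after the record is complete, and $\rho\asymp T^{-2}$.

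From then on, each $y$-step updates $b$ as in (10), with its own step size. After iteration $n+1$ we have $b\gtrsim\rho$. Each further outer iteration multiplies $b$ by at least $1+c/2$ until $b\ge1/2$, which takes $O(\log T)$ iterations. Each later iteration adds at least $\frac c4\sum_{k\le K}1/k$.

For $T\ge T_0(c)$ at least $T/4$ such iterations remain, so the final value satisfies $b\gtrsim T\log(eK)$. Lemma 3 gives the claim.

If $Q>K$, exchange the variables assigned to $y$ and $z$ and negate $g$. Center gate $t$ at the value of $\sigma'$ during the $z$-loop of iteration $t$. The same argument then applies with $Q$ in place of $K$. ∎
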